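# Optimality conditions for differences of convex functions under some and under every decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract** A point is a local minimiser of a difference of convex functions $f=g-h$ exactly when, for *some* decomposition, the small $\varepsilon$-subdifferentials of $h$ lie in those of $g$. It is a strict local minimiser exactly when they lie in the interior for *every* decomposition. We ask what the two tests detect when these quantifiers are exchanged. For sufficiently smooth $f$ the answers involve only the plateau of the point, that is, the union of the segments issuing from it on which $f$ is constant. If the plateau is bounded and the third derivatives of $f$ are Dini continuous, the inclusion holds for every decomposition if and only if the plateau consists of local minimisers. If the third derivatives are locally Lipschitz, the strict inclusion holds for some decomposition if and only if the plateau is a compact strict minimising set. In dimension at least two, both smoothness requirements are sharp. For plateaus that are planar fans we find the exact smoothness that the second equivalence needs.

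**Keywords** Diff-convex · Local optimality · $\varepsilon$-subdifferential · Dini condition

**Mathematics Subject Classification** 90C26 · 90C46 · 26B25

## 1 Introduction

Consider $f=g-h$ on $\mathbb R^m$, where $g$ is closed, proper and convex, and $h$ is finite and convex. Hiriart-Urruty [6] characterised the global minimisers $\hat y$ of $f$ by the validity of

$$\partial_\varepsilon h(\hat y)\subset\partial_\varepsilon g(\hat y)\tag{1}$$

for all $\varepsilon\ge0$. If (1) is required only for small $\varepsilon$, the outcome depends on the decomposition. Dür [4] proved that this local test is sufficient for local optimality, but can fail at a local minimiser. Bomze and Lemaréchal [3] proved necessity when $g$ is strongly convex. Valkonen [11] proved it when the region of mutual linearity of $g$ and $h$ reduces to $\{\hat y\}$.

Valkonen also studied the strict test, which has an interior on the right of (1), and obtained two statements about $f$ alone [11, Corollaries 1 and 3]. Local minimisers are the points that pass the local test for *some* decomposition. Strict local minimisers are the points that pass the strict test for *every* decomposition. The other two combinations appear not to have been considered. Where does the local test succeed whichever decomposition one is handed? And which points can be made to pass the strict test?

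We answer both questions for sufficiently smooth $f$, in terms of the plateau of $\hat y$. When the plateau is bounded, the first property says that all its points are local minimisers. The second says that the plateau is a strict minimising set. These criteria mention no derivatives, and two continuous derivatives already make a function diff-convex. Nevertheless, for $m\ge2$, their validity is decided by the modulus of continuity $\omega$ of the *third* derivatives. The first criterion is valid throughout $C^{3,\omega}$ if and only if $\int_0^1\omega(s)\,ds/s<\infty$. The second is valid throughout $C^{3,\omega}$ if and only if $\omega(s)=O(s)$. In particular, both fail for $C^3$ functions, and the second fails in $C^{3,\alpha}$ for every $\alpha<1$.

Section 2 fixes the terminology. In Sect. 3 we extend the local results of [11] to non-trivial regions of mutual linearity, without any smoothness. Section 4 contains the main theorem. In Sect. 5 we determine the thresholds for planar fans, and Sect. 6 discusses related work and the cases left open.

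## 2 Definitions

We write $B(y,r)$ for a closed Euclidean ball, $[y,y']$ for a segment, and $d_K$ for the distance to a set $K$. A non-empty set $K$ is star-shaped about $\hat y$ if $[\hat y,y]\subset K$ for all $y\in K$. A function is level-bounded if all its sublevel sets are bounded. The letters $c$ and $M$ denote positive constants that may change from line to line. For basic convex analysis we refer to [9].

**Assumption 1** The function $f:\mathbb R^m\to(-\infty,\infty]$ has a *decomposition* $f=g-h$, with $g$ closed, proper and convex, and $h$ finite and convex. The point $\hat y$ satisfies $f(\hat y)<\infty$.

With the labels of [11], the two tests are

$$\text{for some }\bar\varepsilon>0,\quad\partial_\varepsilon h(\hat y)\subset\partial_\varepsilon g(\hat y)\quad\text{for all }\varepsilon\in[0,\bar\varepsilon),\tag{SDI$'$}$$

$$\text{for some }\bar\varepsilon>0,\quad\partial_\varepsilon h(\hat y)\subset\operatorname{int}\partial_\varepsilon g(\hat y)\quad\text{for all }\varepsilon\in(0,\bar\varepsilon).\tag{SDI}$$

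In proofs we normalise $\hat y=0$ and $g(0)=h(0)=0$. Then

$$\partial_\varepsilon g(0)=\{z\mid g(y)\ge\langle z,y\rangle-\varepsilon\text{ for all }y\},$$

and likewise for $h$. These sets decrease to the exact subdifferentials as $\varepsilon\searrow0$, so (SDI) implies (SDI′). The sets $\partial_\varepsilon h(0)$ are compact. Moreover,

$$z\in\partial h(y)\implies z\in\partial_\varepsilon h(0)\quad\text{for }\varepsilon=\langle z,y\rangle-h(y)\ge0,\tag{2}$$

and this $\varepsilon$ vanishes exactly when $z\in\partial h(0)$.

The *region of mutual linearity* of a decomposition [11] is

$$L(\hat y):=\{y\mid g(y)-g(\hat y)=h(y)-h(\hat y)=\langle z,y-\hat y\rangle\text{ for some }z\in\partial g(\hat y)\cap\partial h(\hat y)\}.$$

It is closed, because $\partial h(\hat y)$ is compact and $g$ is lower semicontinuous. If $y\in L(\hat y)$, then $g$ and $h$ are affine on $[\hat y,y]$, and the corresponding $z$ belongs to $\partial h(y)$. Thus $L(\hat y)$ is empty or star-shaped about $\hat y$, and it is contained in the *plateau*

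$$P(\hat y):=\{y\mid f\text{ is constant on }[\hat y,y]\},$$

which does not depend on the decomposition. If $\hat y$ is a local minimiser, then $\partial h(\hat y)\subset\partial g(\hat y)$, so $L(\hat y)\ne\emptyset$.

We say that $h$ has *no kink* at $y\in L(\hat y)$ if $\partial h(y)\subset\partial h(\hat y)$. This holds at $y=\hat y$ and wherever $h$ is differentiable. By (2), under our normalisation it is equivalent to $h'(y;y)=h(y)$, where $h'$ is the directional derivative.

A *strict minimising set* is a non-empty compact set $K$ on which $f$ takes a single finite value, while $f$ is strictly larger on $U\setminus K$ for some neighbourhood $U$ of $K$. Our two criteria are

$$\text{every point of }P(\hat y)\text{ is a local minimiser of }f,\tag{P$'$}$$

$$P(\hat y)\text{ is a strict minimising set of }f.\tag{P}$$

A *modulus* is a continuous, concave, non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. Then $\omega(s)/s$ is non-increasing. We put

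$$\Omega(\lambda):=\int_0^\lambda\frac{\omega(s)}s\,ds\in[\omega(\lambda),\infty].$$

The modulus is *Dini* if $\Omega(1)<\infty$, and *Lipschitz* if $\omega(s)/s$ is bounded. The class $C^{3,\omega}$ consists of the $C^3$ functions such that on each bounded set $\|D^3f(y)-D^3f(y')\|\le M\omega(\|y-y'\|)$ for some $M$. For $\omega(s)=s^\alpha$ we write $C^{3,\alpha}$. Every $C^2$ function on $\mathbb R^m$ has a decomposition [5].

Inequalities $\nabla^2u\succeq A$ are meant in the sense of distributions. A continuous function $u$ on $\mathbb R^m$ is convex if and only if $\nabla^2u\succeq0$.

## 3 A fixed decomposition

The following theorem reduces to Theorems 1 and 2 of [11] when $L(\hat y)=\{\hat y\}$.

**Theorem 1** *Fix a decomposition $f=g-h$ and put $L:=L(\hat y)$.*

(i) *If $L$ is non-empty, bounded, and consists of local minimisers, then (SDI′) holds. Conversely, if (SDI′) holds, then $\hat y\in L$, and every point of $L$ at which $h$ has no kink is a local minimiser.*

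(ii) *(SDI) holds if and only if $L$ is a strict minimising set and $h$ has no kink at any point of $L$. In that case $L=P(\hat y)$.*

*Proof Sufficiency.* In both cases $L$ is compact and $\partial h(0)\subset\partial g(0)$. Choose $r>0$ such that $g\ge h$ on $V:=L+B(0,r)$, and in case (ii) such that $g>h$ on $V\setminus L$.

For $y\in\operatorname{bd}V$ and $z\in\partial h(0)$ we have $g(y)\ge h(y)\ge\langle z,y\rangle$. Equality throughout would give $y\in L$, so $g(y)>\langle z,y\rangle$. By compactness and lower semicontinuity there are $c,\bar\varepsilon>0$ with

$$g(y)\ge\langle z,y\rangle+c\|y\|\tag{3}$$

for all $y\in\operatorname{bd}V$ and $z\in\partial_{\bar\varepsilon}h(0)$. Since $0\in\operatorname{int}V$ and $g(0)=0$, convexity extends (3) to all $y\notin V$.

Let $\varepsilon<\bar\varepsilon$ and $z\in\partial_\varepsilon h(0)$. On $V$ we have

$$g(y)\ge h(y)\ge\langle z,y\rangle-\varepsilon.\tag{4}$$

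Together with (3), this gives $z\in\partial_\varepsilon g(0)$, as required in (i).

In case (ii), let $\varepsilon>0$. Equality throughout (4) would give $y\in L$ and $z\in\partial h(y)\subset\partial h(0)$. Then $h(y)\ge\langle z,y\rangle$, a contradiction. Hence $g-\langle z,\cdot\rangle+\varepsilon$ has a positive minimum on $V$. Combined with (3), this shows $z\in\operatorname{int}\partial_\varepsilon g(0)$.

*Necessity.* Assume (SDI′). Then $\partial h(0)\subset\partial g(0)$, so $0\in L$. Suppose $h$ has no kink at $y\in L$, and let $y_k\to y$. Pick $z_k\in\partial h(y_k)$ and put $\varepsilon_k:=\langle z_k,y_k\rangle-h(y_k)$. The $z_k$ are bounded and their cluster points lie in $\partial h(y)\subset\partial h(0)$, so $\varepsilon_k\to0$. For large $k$, (2) and (SDI′) give

$$g(y_k)\ge\langle z_k,y_k\rangle-\varepsilon_k=h(y_k).\tag{5}$$

Thus $y$ is a local minimiser.

Now assume (SDI). Fix a small $\varepsilon>0$, and $c>0$ with $\partial h(0)+B(0,c)\subset\partial_\varepsilon g(0)$. Let $y\in L$, with corresponding subgradient $z_0$. Then

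$$\langle z_0,y\rangle=g(y)\ge\langle z_0,y\rangle+c\|y\|-\varepsilon,$$

so $L$ is bounded.

Suppose there were $z_1\in\partial h(y)\setminus\partial h(0)$, which forces $y\ne0$. For $s\in(0,1)$ the point $z_s:=(1-s)z_0+sz_1$ lies in $\partial h(y)$. It therefore lies in $\partial_{s\eta}h(0)$, where $\eta:=\langle z_1,y\rangle-h(y)>0$. For small $s$ it is interior to $\partial_{s\eta}g(0)$. Hence $g(y)>\langle z_s,y\rangle-s\eta=h(y)$, contradicting $y\in L$. So $h$ has no kink on $L$.

Next, (5) is strict for large $k$ whenever $y_k\notin L$. If $\varepsilon_k>0$, this follows from (SDI) and $y_k\ne0$. If $\varepsilon_k=0$, equality would put $y_k$ in $L$. Thus $L$ is a strict minimising set.

Finally, a segment from $0$ that leaves $L$ contains points where $f>0$. Hence $P(0)=L$. □

Since $L(\hat y)\subset P(\hat y)$, one half of each criterion holds in full generality.

**Corollary 1** *If $P(\hat y)$ is bounded and (P′) holds, then (SDI′) holds for every decomposition. If (SDI) holds for some decomposition, then (P) holds.*

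*Example 1* Kinks cannot be ignored in Theorem 1. Let $u(y):=\max\{|y|-1,0\}$ on $\mathbb R$. Then $\partial_\varepsilon u(0)=\partial_\varepsilon(2u)(0)=[-\varepsilon,\varepsilon]$ for $\varepsilon\le1$. The pair $(g,h)=(u,2u)$ satisfies (SDI′) at $0$, although $1\in L(0)$ is not a local minimiser. The pair $(2u,u)$ violates (SDI), although $L(0)$ is a strict minimising set.

*Example 2* Boundedness is needed in Corollary 1, even for $C^\infty$ functions. Let $N$ be a smooth convex function on $\mathbb R^2$ with $N(y)=\|y\|$ for $\|y\|\ge1$ and $N(y)>\|y\|$ otherwise. Take

$$g(y):=N(y)-y_1,\qquad h(y):=y_2^4,\qquad\hat y:=(1,0).$$

Since $g(y)\ge y_2^2/(2\|y\|)$ for $y\ne0$, the plateau is the ray $[1,\infty)\times\{0\}$, and it consists of local minimisers. But $\partial_\varepsilon g(\hat y)\subset B((-1,0),1)$, whereas for each $\varepsilon>0$ the set $\partial_\varepsilon h(\hat y)$ contains a point $(0,\eta)$ with $\eta>0$.

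## 4 Some and every decomposition

Our main result says when the implications of Corollary 1 can be reversed.

**Theorem 2** *Let $m\ge2$ and let $\omega$ be a modulus.*

(i) *Suppose that $\omega$ is Dini, $f\in C^{3,\omega}$, and $P(\hat y)$ is bounded. Then (SDI′) holds for every decomposition if and only if (P′) holds.*

(ii) *Suppose that $f\in C^{3,\omega}$, and that either $\omega$ is Lipschitz, or $\omega$ is Dini and $P(\hat y)$ is convex. Then (SDI) holds for some decomposition if and only if (P) holds.*

(iii) *If $\omega$ is not Dini, each of these equivalences fails for some level-bounded $f\in C^{3,\omega}$ whose plateau is a segment. If $\omega$ is not Lipschitz, the equivalence in (ii) fails for some level-bounded $f\in C^{3,\omega}$.*

In view of Theorem 1, we must find out how large the region of mutual linearity can be made. Lemmas 1–3 construct decompositions with a prescribed region, and Lemma 4 supplies the obstruction. In the first three lemmas, $K$ is a compact set that is star-shaped about $0$, and $U\supset K$ is an open ball of radius $R$ centred at $0$. We abbreviate $d:=d_K(y)$.

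**Lemma 1** *Let $f\in C^{3,\omega}$ satisfy $\nabla f=0$ on $K$. Then for $p\in K$ and $y\in U$,*

$$\|\nabla^2f(y)p\|\le M\|y-p\|,\qquad|\langle\nabla^2f(y)p,p\rangle|\le M\|p\|^2\|y-p\|\,\omega(\|y-p\|).\tag{6}$$

*Moreover, for $\xi=\alpha y+w$ with $\alpha\in\mathbb R$ and $w\perp y$,*

$$|\langle\nabla^2f(y)\xi,\xi\rangle|\le M\big(\alpha^2d^2+\|w\|^2+\alpha^2\|y\|^2d\,\omega(d)\big).\tag{7}$$

*Proof* Differentiating $\nabla f(sp)=0$ from the left at $s=1$ gives $\nabla^2f(p)p=0$ and $D^3f(p)[p,p,\cdot]=0$. The first bound in (6) follows at once. The second follows from

$$\langle\nabla^2f(y)p,p\rangle=\int_0^1\big(D^3f(p+sv)-D^3f(p)\big)[p,p,v]\,ds,\qquad v:=y-p.$$

For (7), take $p$ nearest to $y$. Then $\|v\|=d\le\|y\|$ and $\|p\|\le2\|y\|$. Write $\xi=\alpha p+w'$, where $\|w'\|\le\|w\|+|\alpha|d$. By (6), the left side of (7) is at most

$$M\big(\alpha^2\|p\|^2d\,\omega(d)+2|\alpha|d\|w'\|+\|w'\|^2\big),$$

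which gives the claim. □

The first two terms in (7) can be compensated for every $K$. To deal with the third, we call a finite convex function $\varphi$ on $\mathbb R^m$ a *corrector* for $K$ on $U$ if $\varphi(0)=0$ and, for some $c>0$,

$$\varphi'(y;y)=\varphi(y)\quad\text{for }y\in K,\qquad\nabla^2\varphi\succeq c\,d\,\omega(d)I\quad\text{on }U.\tag{8}$$

**Lemma 2** *Let $f\in C^{3,\omega}$ satisfy $\nabla f=0$ on $K$. Suppose that $\omega$ is Lipschitz, or that $K$ has a corrector on $U$. Then $f$ has a decomposition for which $L(0)=K$ and $h$ has no kink on $K$.*

*Proof* We may assume $f(0)=0$, so that $f=0$ on $K$. Let $\varphi$ be the corrector, or $\varphi:=0$ in the Lipschitz case.

We use the regularised distance [10, Chap. VI, Theorem 2]. This is a smooth function $\delta$ on $\mathbb R^m\setminus K$ with $cd\le\delta\le Md$ and $\|D^k\delta\|\le M_kd^{1-k}$. Put $\gamma:=\delta^2$, extended by zero to $K$. Then $\gamma\ge cd^2$, $\|\nabla\gamma\|\le Md$, and $\nabla\gamma$ is Lipschitz. Define

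$$\psi(y):=\int_0^1(1-s)s^{-2}\gamma(sy)\,ds.$$

Its gradient $\int_0^1(1-s)s^{-1}\nabla\gamma(sy)\,ds$ is Lipschitz, and both $\psi$ and $\nabla\psi$ vanish on $K$. For $t>0$, a change of variables gives $\nabla\psi(ty)=\int_0^t(s^{-1}-t^{-1})\nabla\gamma(sy)\,ds$. Therefore

$$\frac{d}{dt}\nabla\psi(ty)=t^{-2}\int_0^t\nabla\gamma(sy)\,ds,\qquad\frac{d^2}{dt^2}\psi(ty)=t^{-2}\gamma(ty).\tag{9}$$

As $K$ is star-shaped, $d_K(sy)\le d_K(y)$ for $s\in[0,1]$. So (9) at $t=1$ shows that, for almost every $y$,

$$\|\nabla^2\psi(y)y\|\le Md,\qquad\langle\nabla^2\psi(y)y,y\rangle=\gamma(y)\ge cd^2.$$

Since $\nabla^2\psi$ is bounded, Young's inequality yields, with $\xi$ as in Lemma 1,

$$\langle\nabla^2\psi(y)\xi,\xi\rangle\ge c\alpha^2d^2-M\|w\|^2.\tag{10}$$

On $U$ the Hessian of the norm takes the value $\|w\|^2/\|y\|\ge\|w\|^2/R$ at $\xi$. Now set

$$h_0:=A(\psi+\varphi)+A'\|\cdot\|.$$

The last term of (7) is at most $M\alpha^2d^2$ if $\omega$ is Lipschitz. Otherwise it is controlled by (8), because $\alpha^2\|y\|^2\le\|\xi\|^2$. Choosing first $A$ and then $A'$ large, we obtain from (7), (8) and (10) that $\nabla^2h_0\succeq\pm\nabla^2f$ on $U$. In particular, $h_0$ and $f+h_0$ have positive semidefinite Hessians on $U$.

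Both Hessians are bounded below on every bounded set. Take a smooth, convex, non-decreasing $\chi$ such that $\chi(\|y\|^2)=0$ near $K$, and such that $\chi'$ is large enough on $[R^2,\infty)$ to offset these lower bounds. Since $\nabla^2[\chi(\|y\|^2)]\succeq2\chi'(\|y\|^2)I$, the functions

$$h:=h_0+\chi(\|\cdot\|^2),\qquad g:=f+h$$

are convex on $\mathbb R^m$. Also $\partial g(0)=\partial h(0)$, because $\nabla f(0)=0$.

Let $y\in K$. Each summand $u$ of $h$ satisfies $u'(y;y)=u(y)$, and hence so does $h$. By (2), every $z\in\partial h(y)$ lies in $\partial h(0)$ and satisfies $\langle z,y\rangle=h(y)=g(y)$. So $y\in L(0)$, and $h$ has no kink at $y$.

Let $y\notin K$. All the summands of $h$ are convex on $[0,y]$, and by (9) the function $\psi$ is not affine there. Hence $y\notin L(0)$. □

**Lemma 3** *If $K$ is convex and $\omega$ is Dini, then $K$ has a corrector on $U$ that vanishes on $K$ together with its gradient.*

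*Proof* Put $r_j:=2^{-j}R$ and $q(y):=1-\|y\|^2/(2R^2)$, and define

$$\varphi(y):=\sum_{j\ge1}\omega(r_j)\max\{d_K(y)-r_jq(y),0\}.$$

Each term is convex, and $\sum_j\omega(r_j)<\infty$ by the Dini condition. So $\varphi$ is finite and convex. On $U$ we have $1/2\le q\le1$, and therefore

$$0\le\varphi\le d\sum_{r_j<2d}\omega(r_j)=o(d)\quad\text{as }d\to0.$$

Thus $\varphi$ and $\nabla\varphi$ vanish on $K$.

On the open set $U\cap\{d>r_j\}$ the $j$th term equals $\omega(r_j)(d_K-r_jq)$. Hence $\nabla^2\varphi\succeq R^{-2}r_j\omega(r_j)I$ there. Each point of $U\setminus K$ satisfies $r_j<d\le2r_j$ for some $j\ge1$, and then $r_j\omega(r_j)\ge d\,\omega(d)/4$. This proves (8). □

For the obstruction we work in the plane, with coordinates $(x,t)$. To a non-empty compact set $E\subset[0,1]$ we associate the *fan*

$$K_E:=\{(x,\tau x)\mid0\le x\le2,\ \tau\in E\}.$$

The *gaps* of $E$ are the components $(\tau_i,\tau_i+\lambda_i)$ of $(\min E,2)\setminus E$. Note that $\tau_i\in E$, and that there is always at least one gap.

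**Lemma 4** *Suppose $\sum_i\Omega(\lambda_i)=\infty$. Then there is a compactly supported $\rho\in C^{3,\omega}(\mathbb R^2)$, non-negative and zero on $K_E$, with the following property. If $f_0\in C^\infty(\mathbb R^2)$ and $\nabla f_0=0$ on $K_E$, then $f_0+\rho$ has no decomposition in which $g$ and $h$ are affine on all the segments $[0,y]$, $y\in K_E$.*

*Proof* Fix a smooth $a\ge0$ that is supported in $[3/4,5/4]$ and equals $1$ on $[7/8,9/8]$. For each gap and each $j\ge1$, put $\ell=\ell_{ij}:=2^{-j}\lambda_i\le1$ and

$$\rho_{ij}(x,t):=\ell^3\omega(\ell)\,a(x)\,a\Big(\frac{t-\tau_ix}\ell\Big)\sin^2\frac x\ell.$$

This function is supported in the parallelogram where $x$ and $(t-\tau_ix)/\ell$ belong to $[3/4,5/4]$. For fixed $i$ these parallelograms are disjoint. On each of them $t/x-\tau_i\in[3\ell/5,5\ell/3]\subset(0,\lambda_i)$. So they are also disjoint for different $i$, and they miss $K_E$.

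We have $\|D^k\rho_{ij}\|\le M\ell^{3-k}\omega(\ell)$ for $k\le4$. By the monotonicity of $\omega(s)$ and $\omega(s)/s$,

$$\|D^3\rho_{ij}(y)-D^3\rho_{ij}(y')\|\le M\omega(\ell)\min\{1,\|y-y'\|/\ell\}\le M\omega(\|y-y'\|).$$

Only finitely many $\ell_{ij}$ exceed a given positive number, and the supports are disjoint. Hence $\rho:=\sum_{i,j}\rho_{ij}$ converges in $C^3$ and belongs to $C^{3,\omega}$.

Suppose that $f:=f_0+\rho$ has a decomposition as in the statement. Put $\Phi:=g+h$ and $\phi(\tau):=\Phi(1,\tau)$. For fixed $i$ and $j$, let $p:=(1,\tau_i)$ and $n:=(0,1)$. We estimate the second difference

$$S:=\Phi(\tfrac32p+\ell n)+\Phi(\tfrac12p+\ell n)-2\Phi(p+\ell n)$$

from both sides.

The first two arguments are the midpoints between $p+2\ell n$ and the points $2p$ and $0$, respectively. Since $\Phi$ is convex, and affine on $[0,2p]$,

$$S\le\phi(\tau_i)+\phi(\tau_i+2\ell)-2\phi(\tau_i+\ell)=2\ell\big(\beta_i(2\ell)-\beta_i(\ell)\big),\tag{11}$$

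where $\beta_i(s):=(\phi(\tau_i+s)-\phi(\tau_i))/s$.

For the lower bound, let $u(x):=f(xp+\ell n)$. Both $\Phi+f$ and $\Phi-f$ are convex, so the second derivative of $\Phi$ along this line dominates $|u''|$. Thus

$$S\ge\int\max\{\tfrac12-|x-1|,0\}\,|u''(x)|\,dx\ge\frac38\int_{7/8}^{9/8}|u''(x)|\,dx.$$

On the last interval, $\rho$ contributes $2\ell\omega(\ell)\cos(2x/\ell)$ to $u''$. The contribution of $f_0$ is $O(\ell^2)$, by (6) applied to $f_0$ with the Lipschitz modulus at the point $xp\in K_E$. The integral of $|\cos(2x/\ell)|$ over the interval is bounded away from zero for $\ell\in(0,1]$. Therefore $S\ge c\ell\omega(\ell)-M\ell^2$, with constants independent of $i$ and $j$.

Combine this with (11), divide by $\ell$, and sum over $j$. The differences of $\beta_i$ telescope, and we get

$$c\sum_{j\ge1}\omega(2^{-j}\lambda_i)\le2\big(\phi'_-(\tau_i+\lambda_i)-\phi'_+(\tau_i)\big)+M\lambda_i.$$

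The left side is at least a constant multiple of $\Omega(\lambda_i)$. The right side is summable over $i$, because the gaps are disjoint subintervals of $[0,2]$ and $\phi$ is finite and convex on $\mathbb R$. This contradicts the hypothesis. □

*Proof (Theorem 2)* (i) By Corollary 1, only the necessity of (P′) needs proof. Assume that (SDI′) holds for every decomposition. Then $0$ is a local minimiser by Theorem 1.

Suppose that some $y\in P(0)$ is not a local minimiser. A point of $P(0)$ fails to be one exactly when it lies in the closure of $\{f<f(0)\}$. So there is a first such point $y_0\ne0$ on $[0,y]$. All earlier points of the segment are local minimisers, and hence $\nabla f=0$ on $K:=[0,y_0]$.

Lemmas 2 and 3 give a decomposition with $y_0\in L(0)$ and no kink at $y_0$. By Theorem 1(i), $y_0$ is a local minimiser, a contradiction.

(ii) By Corollary 1, only the sufficiency of (P) needs proof. Under (P), the set $K:=P(0)$ is compact and star-shaped, and $\nabla f=0$ on it. Lemma 2, together with Lemma 3 in the convex case, gives a decomposition with $L(0)=K$ and no kinks. Theorem 1(ii) now yields (SDI).

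(iii) It suffices to treat $m=2$. For larger $m$ we add $y_3^2+\dots+y_m^2$ to the functions below. This does not change their plateaus, and any decomposition restricts to a decomposition on the plane.

*The strict test.* Let $E$ satisfy $\sum_i\Omega(\lambda_i)=\infty$. Take a level-bounded $C^\infty$ function $f_0\ge0$ whose zero set is $K_E$, and let $f:=f_0+\rho$, with $\rho$ from Lemma 4. Then $f\ge0$ has zero set $K_E$. So $P(0)=K_E$, and (P) holds. A decomposition satisfying (SDI) would have $L(0)=K_E$ by Theorem 1(ii), which Lemma 4 forbids.

If $\omega$ is not Dini, this applies to $E=\{0\}$, whose fan is a segment.

If $\omega$ is not Lipschitz, choose $s_k\in(0,2^{-k}]$ with $\omega(s_k)\ge2^ks_k$, for $k\ge1$. Form a sequence $(\lambda_i)$ by repeating each $s_k$ exactly $\lfloor2^{-k}/s_k\rfloor$ times. Then $\sum_i\lambda_i\le1$, while each $k$ contributes at least $1/2$ to $\sum_i\omega(\lambda_i)$. Let $E$ be the closure of the set of partial sums of $(\lambda_i)$, including $0$. Its gaps include intervals of lengths $\lambda_i$. Since $\Omega\ge\omega$, the construction above applies.

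*The non-strict test.* Let $\omega$ not be Dini, and take $\rho$ from Lemma 4 for $E=\{0\}$. By construction, $\rho$ vanishes on the whole $x$-axis. Let $\kappa$ be a level-bounded $C^\infty$ function on $\mathbb R$ that is positive on $(-\infty,0)$, zero on $[0,2]$, and negative on $(2,3)$. Put

$$f(x,t):=t^2+\kappa(x)+\rho(x,t).$$

Then $P(0)=[0,2]\times\{0\}$. Every point of the plateau except $(2,0)$ is a local minimiser, and $(2,0)$ is not one. So (P′) fails.

For any decomposition, $L(0)$ is a non-empty subset of $P(0)$, and it omits $(2,0)$ by Lemma 4. By Theorem 1(i), (SDI′) holds. □

The construction also identifies the possible regions of mutual linearity.

**Corollary 2** *Let $m\ge2$, $f\in C^{3,1}$ and $\nabla f(\hat y)=0$. A bounded set equals $L(\hat y)$ for some decomposition of $f$ if and only if it is compact, star-shaped about $\hat y$, and contained in $\{\nabla f=0\}$.*

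*Proof* Sufficiency is Lemma 2. For necessity, note that $\partial g(0)=\partial h(0)$, so $L(0)$ is non-empty, closed and star-shaped. Let $y\in L(0)$ and $p=sy$ with $0<s<1$. Since $h$ is linear on $[0,y]$,

$$\partial h(p)=\{z\in\partial h(0)\mid\langle z,y\rangle=h(y)\},$$

and the same formula holds for $g$. Thus $\partial h(p)=\partial g(p)=\partial h(p)+\nabla f(p)$. This set is compact, so $\nabla f(p)=0$. Letting $s\to1$ gives $\nabla f(y)=0$. □

*Remark 1* The thresholds do not arise for $m=1$. For $f\in C^2(\mathbb R)$ with $f'(\hat y)=0$, the decomposition with $h''=\max\{-f'',0\}$ has $L(\hat y)=P(\hat y)$ and no kinks.

## 5 Intermediate thresholds

By Theorem 2, convex plateaus need a Dini modulus for the strict test, while arbitrary plateaus need a Lipschitz one. For fans, the condition of Lemma 4 turns out to be exact.

**Theorem 3** *Let $E\subset[0,1]$ be non-empty and compact, with gaps of lengths $\lambda_i$, and let $\omega$ be a modulus. The following are equivalent.*

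(a) *Every $f\in C^{3,\omega}(\mathbb R^2)$ for which $P(0)=K_E$ is a strict minimising set has a decomposition that satisfies (SDI) at $0$.*

(b) $\sum_i\Omega(\lambda_i)<\infty$.

*Proof Necessity of* (b). This was shown in the proof of Theorem 2(iii).

*Sufficiency.* By Lemma 2 and Theorem 1(ii), it is enough to find a corrector for $K_E$ on $U:=\operatorname{int}B(0,3)$. Let $J:=[\min E,\max E]$, $G:=J\setminus E$ and $e:=d_E$. By (b), $\omega$ is Dini and $\omega(e)/e$ is integrable over $G$. For $y=(x,t)$, put $\theta(y):=(x+\|y\|^2)/10$ and

$$\varphi_1(y):=\int_G\max\{|t-\sigma x|,\ e(\sigma)\theta(y)\}\,\frac{\omega(e(\sigma))}{e(\sigma)}\,d\sigma.$$

This is a finite convex function with $\varphi_1(0)=0$.

Let $y=(x,\tau x)$ with $\tau\in E$ and $0\le x\le3$. Then $\theta(y)\le x$ and $|t-\sigma x|\ge e(\sigma)x$, so the first entry attains the maximum. Hence $\varphi_1$ is linear on $[0,\frac32y]$ for each $y\in K_E$, which gives the first condition in (8).

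Next let $y=(x,\tau x)$ lie in the open set $W:=\{x>0,\ t/x\in G\}$, and consider those $\sigma$ with $|\sigma-\tau|\le e(\tau)/20$. They belong to $G$ and satisfy $e(\sigma)\ge\frac{19}{20}e(\tau)$. Since $\theta(y)>x/10$, the second entry attains the maximum for all these $\sigma$ throughout a neighbourhood of $y$. The remaining $\sigma$ contribute a convex function, and $\nabla^2\theta=I/5$. It follows that

$$\nabla^2\varphi_1\succeq c\,\bar e\,\omega(\bar e)I,\tag{12}$$

where $\bar e:=e(t/x)$ on $W$ and $\bar e:=0$ elsewhere.

Let $\varphi_2$ be the corrector of Lemma 3 for the convex set $T:=K_J\subset U$. We claim that

$$d_{K_E}\le3(d_T+\bar e)\quad\text{on }U.\tag{13}$$

Let $Q$ be the cone generated by $T$. If $y=(x,\tau x)\in Q\cap U$, compare $y$ with the point $\min\{x,2\}(1,\tau')\in K_E$, where $\tau'\in E$ is nearest to $\tau$. This gives $d_{K_E}(y)\le3\bar e(y)+\sqrt2\,d_T(y)$.

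If $y\in U\setminus Q$, the segment from $y$ to its nearest point in $T$ meets $\operatorname{bd}Q$ at a point $y'$. There $\bar e(y')=0$, so

$$d_{K_E}(y)\le\|y-y'\|+\sqrt2\,d_T(y')\le\sqrt2\,d_T(y).$$

This proves (13).

Finally, $\omega(6s)\le6\omega(s)$, so (13) implies

$$d_{K_E}\,\omega(d_{K_E})\le36\big(d_T\,\omega(d_T)+\bar e\,\omega(\bar e)\big).$$

By (12) and Lemma 3, $\varphi_1+\varphi_2$ is a corrector for $K_E$. □

*Example 3* For $\omega(s)=s^\alpha$ with $0<\alpha\le1$, condition (b) reads $\sum_i\lambda_i^\alpha<\infty$. The critical exponent is thus the index of Besicovitch and Taylor [2]. For the fan over the middle-thirds Cantor set, (a) holds in $C^{3,\alpha}$ exactly when $\alpha>\log2/\log3$.

## 6 Discussion of related results

Kopecká and Malý [7] and Pavlica [8] constructed diff-convex functions with differentiability properties at a point that no decomposition inherits. Lemma 4 is a result of the same kind for affineness along segments. It applies to functions with three continuous derivatives, and Theorem 3 shows that its hypothesis cannot be weakened.

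The device behind our correctors comes from the theory of convex extensions. Azagra and Mudarra [1], building on a construction of Ghomi, restore convexity outside a compact convex set by adding a convex function that vanishes on the set and has a Hessian bounded below in terms of the distance to it. They require a smooth result, and for general compact convex sets they use data of class $C^\infty$, or $C^k$ with $k\ge m+3$. Lemma 3 gives up smoothness, and in exchange reaches a dimension-free condition that is sharp by Lemmas 2 and 4.

For non-convex $K$, the non-smooth term $A'\|\cdot\|$ in Lemma 2 cannot be replaced by a smooth one. Indeed, $L(\hat y)$ is convex whenever $h$ is differentiable at $\hat y$.

Two cases remain open. For an individual function below the smoothness thresholds, Corollary 1 gives only one implication of each criterion, and Theorem 2(iii) shows that the converses fail in general. For unbounded plateaus, Example 2 shows that a characterisation of (SDI′) for every decomposition must also take account of the behaviour of $f$ at infinity.
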